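# A Computational–Statistical Gap in Pseudo-1d Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In pseudo-1d bandit convex optimization (PBCO), a learner sees a context $x_t\in\mathbb R^d$, makes a scalar prediction, and observes only the value of an unknown convex loss at that prediction. Saha, Natarajan, Netrapalli and Jain (2021) showed that the optimal regret over long horizons is $\tilde\Theta(\sqrt{dT})$, with an algorithm that they implement on an exponentially large grid. We show that this rate cannot be attained in polynomial time, even for linear predictions on the Euclidean ball, assuming the hardness of non-Gaussian component analysis with slightly more than linearly many samples. Under this assumption, an adaptive adversary forces every polynomial-time learner to suffer regret $d^{1/2+c}\sqrt T$ for a constant $c>0$. In the parameter range predicted by low-degree polynomials, the bound is $d^{0.51}\sqrt T$. The reduction simulates bandit feedback from signed mixtures of losses, which become convex only after conditioning on a secret. We also give, unconditionally, a polynomial-time algorithm with regret $\tilde O(d\sqrt T)$, improving on the best known efficient bound of $\tilde O(d^{3/2}\sqrt T)$.

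## 1 Introduction

Many systems that learn from bandit feedback have a large number of parameters but take a single scalar action. Saha et al. (2021) model them by losses $f_t(w)=\ell_t(g_t(w))$, where the prediction map $g_t$ is known and the convex function $\ell_t$ is not. They show that this structure reduces the minimax regret to $\min(\sqrt{dT},T^{3/4})$, up to logarithms.

The $T^{3/4}$ rate is attained by gradient descent. The $\sqrt{dT}$ rate is attained by exponential weights on non-convex loss estimates, and Saha et al. suggest that an efficient implementation would need a property of $g_t$ such as convexity. This leaves a basic question: *can an efficient learner obtain the full benefit of the pseudo-1d structure?*

Linear predictions are the most favorable case. Every loss is then convex in $w$, and with full information gradient descent has regret $O(\sqrt T)$. We show that the answer is nevertheless no, under an average-case hardness assumption. Our contributions are:

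1) **A computational lower bound** (Theorem 3). Against adaptive adversaries, polynomial-time learners lose a polynomial factor in $d$ over the minimax regret, at arbitrarily long polynomial horizons. To our knowledge, this is the first such gap for bandit convex optimization on the Euclidean ball.

2) **A reduction that never knows the losses it simulates** (Lemmas 5–7). A reduction that could write down the losses could run gradient descent itself, and so would not need the bandit learner. Ours produces feedback from convex losses without being able to compute them.

3) **A better efficient algorithm** (Theorem 4), with regret $\tilde O(d\sqrt T)$.

**Related Work.** Flaxman et al. (2005) gave gradient methods for bandit convex optimization. Bubeck et al. (2017) gave the first polynomial-time method with $\sqrt T$ regret, and the kernel of Saha et al. comes from that paper. Second-order methods (Lattimore and György, 2023; Fokkema et al., 2024) led to the efficient $\tilde O(d^{3/2}\sqrt T)$ bound of Bakhtiari et al. (2026), which holds against adaptive adversaries. Our algorithm is a variant of theirs. Known lower bounds for convex bandits, including that of Rajaraman and Han (2026), are information-theoretic.

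Non-Gaussian component analysis (NGCA) is a common source of computational–statistical gaps. Its hardness is supported by statistical query lower bounds (Diakonikolas et al., 2017; 2019 for labelled samples), low-degree lower bounds (Mao and Wein, 2021), and sum-of-squares lower bounds (Diakonikolas et al., 2024). We follow Daniely et al. (2014) in turning an improper learner into a distinguisher.

## 2 Problem Setup and Preliminaries

Let $\mathcal W$ be the Euclidean unit ball of $\mathbb R^d$. In round $t$, the adversary chooses a context $x_t$ and a loss $\ell_t$. It may randomize, and it may use the learner's earlier predictions. We require:

**(A1)** $\|x_t\|\le1$.

**(A2)** $\ell_t:[-1,1]\to[0,1]$ is convex and $1$-Lipschitz.

The learner sees $x_t$, predicts $y_t\in[-1,1]$, and observes $\ell_t(y_t)$ exactly. Its regret is
$$\mathcal R_T=\sup_{w\in\mathcal W}\ \mathbb E\sum_{t=1}^T\big(\ell_t(y_t)-\ell_t(\langle w,x_t\rangle)\big).$$
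The comparator is fixed before play, so a lower bound on $\mathcal R_T$ also applies to the best comparator in hindsight. For both learners and tests, running time counts real arithmetic, square roots, comparisons, and uniform or Gaussian draws at unit cost.

**Proposition 1 (Saha et al., 2021).** *With unlimited computation, a learner can guarantee $\mathcal R_T=O(\sqrt{dT}\log T)$.*

Appendix A.3 gives a short proof, to confirm that this holds against adaptive adversaries.

**The hardness assumption.** Fix a rational $\delta\in(0,1/6)$ and a dimension $n$. Call a law on $\mathbb R$ *admissible* if:

- it has mean $0$ and variance $1$; and
- it is a mixture of at most three Gaussians, with variances in $[0,2]$ and means in $[-n^\delta,n^\delta]$.

A *label sampler* is a polynomial-time procedure whose output, the label, includes a list of $N\le n^{1+\delta}$ admissible laws $A_1,\dots,A_N$. A test receives the label and vectors $V_1,\dots,V_N\in\mathbb R^n$, generated in one of two ways. Let $G_s\sim\mathcal N(0,I_n)$ be independent, and let $\tau=n^{-\delta}$.

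- *Null:* $V_s=G_s$.
- *Planted:* $u$ is a uniform unit vector, $z_s\sim A_s$ independently, and
$$V_s=\big(\sqrt{1-\tau^2}\,z_s+\tau\langle u,G_s\rangle\big)u+(I-uu^\top)G_s.\tag{1}$$

**Assumption NGCA($\delta$).** *For every label sampler and every polynomial-time test, the acceptance probabilities in the two cases differ by $o(1)$ as $n\to\infty$.*

Since two moments match the Gaussian, moment methods must use order at least three, where the usual threshold is $n^{3/2}$ samples. The noise $\tau$ excludes the lattice algorithms known for nearly discrete laws (Zadik et al., 2022). Low-degree polynomials fail in exactly our setting.

**Proposition 2.** *Fix admissible laws and let $D=o(n^{1/3-2\delta})$. Every polynomial $f$ of degree at most $D$ in $V_1,\dots,V_N$ satisfies $|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f|\le o(1)\sqrt{\operatorname{Var}_{\rm null}f}$.*

This is evidence for the assumption, not a proof of it. All proofs are in Appendix A.

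## 3 A computational lower bound for PBCO

**Theorem 3.** *Assume NGCA($\delta$). Fix an integer $a\ge3$, let $T=d^a$, and fix a learner running in time $\operatorname{poly}(d,T)$. For all sufficiently large $d$, some adversary satisfying (A1) and (A2) forces*
$$\mathcal R_T=\Omega\!\left(\frac{d^{\delta/14}}{\log^{5/2}d}\,\sqrt{dT}\right).$$
*In particular, NGCA($1/7$) implies $\mathcal R_T\ge d^{0.51}\sqrt T$.*

**Proof Sketch.** We split time into $n\approx d/2$ blocks. In each block, a target takes $k$ steps of a Gaussian random walk. A learner that must estimate every step afresh pays $\Omega(\sqrt{knT})$ in total.

Each context contains the index of its block and a vector that looks Gaussian. On about one third of the contexts, a hidden coordinate of this vector encodes the difference between a constant attached to the block and the current target. A single linear predictor therefore follows all the walks on these contexts, and we give them a V-shaped loss. On the other contexts the hidden coordinate is noisy, and we give them a loss with a wide flat bottom.

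The reduction can make the encoding exact only with probability $1/2$, and it cannot tell when it has succeeded. It gives the V shape weight $+1$ in both cases. It then adds noisy decoys on which the V shape has weight almost $-1$. The resulting losses are not convex, but their bandit feedback can be sampled.

An observer who knows the secret sees nearly the same distribution for failed encodings and for decoys. Their weights therefore cancel, leaving a small positive remainder. This observer can produce the same feedback from convex losses, and it is our adversary.

**Remark 1.** Since $a$ is arbitrary, the theorem also excludes bounds such as $\tilde O(\sqrt{dT})+\operatorname{poly}(d)\,T^{0.49}$. In particular, no polynomial-time approximation of kernelized exponential weights can retain the guarantee of Proposition 1.

## 4 An efficient algorithm for PBCO

We take damped quadratic estimates and restarts on negative regret from Bakhtiari et al. (2026). The restart idea goes back to Hazan and Li (2016). We explore only in the prediction space, and use a restart test that needs no focus region.

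Let $\operatorname{clip}_t$ be the projection onto $[-\|x_t\|,\|x_t\|]$, and set
$$\bar\ell_t(y)=\ell_t(\operatorname{clip}_ty)+|y-\operatorname{clip}_ty|.$$
This function is convex and $1$-Lipschitz on $\mathbb R$. In rounds with $x_t=0$ we predict $0$ and make no update.

**Algorithm 1.** Let $L=C_0\ln(2dT)$ for a large constant $C_0$. Set $\rho=d^2L^8$, $\lambda=1/(dL^6)$ and $\eta=dL/\sqrt T$. Start each epoch with $\hat S(w)=0$ and $\hat P(w)=\rho(1+\|w\|^2)$. In round $t$:

1. Let $\mu_t$ minimize $\hat S+\hat P$ over $\mathcal W$. If $\hat P(\mu_t)>20\rho$, start a new epoch and repeat this step.
2. Set $A=\frac12\nabla^2\hat P$, $s_t=\|x_t\|_{A^{-1}}$ and $\Delta_t(w)=\langle w-\mu_t,x_t\rangle/s_t$.
3. Draw $g_t\sim\mathcal N(0,1)$ and let $a_t=\langle\mu_t,x_t\rangle+s_tg_t$. Predict $\operatorname{clip}_ta_t$ and compute $Y_t=\bar\ell_t(a_t)$.
4. Add $\eta Y_tg_t\Delta_t$ to $\hat S$, and add $\eta\lambda Y_t(g_t^2-1)\Delta_t^2$ to $\hat P$.

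If $\nabla^2\hat P$ ever fails to be positive definite, predict $0$ from then on.

**Theorem 4.** *Against every adversary satisfying (A1) and (A2), Algorithm 1 has $\mathcal R_T=O\big(d\sqrt T\log^7(2dT)\big)$.*

Each round minimizes one convex quadratic over a ball, which takes polynomial time to any inverse-polynomial accuracy.

**Proof Sketch.** The quadratic estimates are reliable wherever $\hat P=O(\rho)$. Convexity extends the resulting regret bound to all of $\mathcal W$. When the restart test fires, the accumulated curvature makes the regret of the epoch negative against every comparator.

## 5 Conclusions and Future Work

Under NGCA($1/7$), the best exponent of $d$ in a polynomial-time $\sqrt T$ regret bound for linear PBCO lies in $[0.51,1]$, while the statistical exponent is $1/2$. We have not determined the efficient exponent exactly. Our lower bound also uses adaptivity, so whether $\tilde O(\sqrt{dT})$ is efficiently attainable against oblivious adversaries remains open.

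## References

- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC 2017.
- A. Daniely, N. Linial, S. Shalev-Shwartz. From average case complexity to improper learning complexity. STOC 2014.
- I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
- I. Diakonikolas, W. Kong, A. Stewart. Efficient algorithms and lower bounds for robust linear regression. SODA 2019.
- I. Diakonikolas, S. Karmalkar, S. Pang, A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426, 2024.
- A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA 2005.
- H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT 2024.
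- E. Hazan, Y. Li. An optimal algorithm for bandit convex optimization. arXiv:1603.04350, 2016.
- T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. COLT 2023.
- C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.
- N. Rajaraman, Y. Han. The price of hidden curvature. arXiv:2607.18652, 2026.
- A. Saha, N. Natarajan, P. Netrapalli, P. Jain. Optimal regret algorithm for pseudo-1d bandit convex optimization. arXiv:2102.07387, 2021.
- I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT 2022.

## Appendix A: Proofs

Notation is local to each subsection.

### A.1 Proof of Theorem 3

Let $n=\lfloor d/2\rfloor$ and $L=\lceil\ln n\rceil$. We use only $2n$ coordinates. A quantity is *negligible* if it is $n^{-\omega(1)}$, and an event holds *w.o.p.* (with overwhelming probability) if its complement has negligible probability. Set
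$$k=\lfloor n^{\delta/7}/L^5\rfloor,\qquad M=k^3L^{12},\qquad b_0=ML^4,\qquad b=kb_0=k^4L^{16},$$
$$Q=LM\sqrt b=k^5L^{21},\qquad p^{-1/2}=LQ\sqrt b=k^7L^{30}\le n^\delta,$$
$$\kappa=\frac1{LM},\qquad R=\Big\lfloor\frac T{nb}\Big\rfloor,\qquad \sigma=\frac1{3\sqrt{b_0R}}.$$
Since $T\ge d^3$, we have $R\ge n$ and $\sigma Q\sqrt n=o(1)$.

The game has $n$ *blocks*. Each block has $k$ *windows*, each window has $b_0$ *runs*, and each run has $R$ rounds. Leftover rounds have constant loss.

#### Step 1: Signed feedback

A run is specified by a context $x$, a target $\Theta$, and the target $\Theta'$ of the previous window. It is *regular* if $\|x\|\le1$, $|\sigma\Theta|\le1$ and $|\Theta-\Theta'|\le L$.

A round of a regular run is *active* if the sum of $|y_t-\sigma\Theta'|$ over the earlier rounds of that run is less than $\sigma R$. An irregular run uses context $0$ and has no active rounds.

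Define a sharp profile and a flat profile:
$$r_1(y)=\tfrac18|y-\sigma\Theta|,\qquad r_0(y)=\tfrac18\big(|y-\sigma\Theta|-\sigma LM\big)_+.$$
To *use profile $r$* means to draw a fresh uniform $U\in[0,1]$ and choose
$$\ell(y)=U+U(1-U)\,r(y).\tag{2}$$
This loss satisfies (A2) and has mean $\frac12+\frac16r(y)$. Inactive rounds always use the zero profile.

When $r(y)=r\in[0,\frac14]$, the feedback has density $f_r(v)=((1+r)^2-4rv)^{-1/2}$ on $[0,1]$. Since $|\partial_r\ln f_r|\le3$,
$$|\ln(f_r/f_{r'})|\le3|r-r'|,\qquad \mathrm{KL}(f_r\|f_{r'})\le\tfrac92(r-r')^2.\tag{3}$$
The second bound follows from the first by Hoeffding's lemma.

We define two environments for a run.

- $\mathsf E_1$ uses $r_1$ in all active rounds.
- $\mathsf E_0$ uses $r_0$ in active rounds and tracks the product $\Lambda$ of the ratios $f_{r_1(y_t)}/f_{r_0(y_t)}$ at the observed feedback. If $\Lambda$ exceeds $5/4$, it *switches* to $r_1$ for the remaining active rounds and freezes $\Lambda$.

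**Lemma 5.** *For every learner, $\mathsf E_0$ switches with negligible probability. For every $h\in[-1,1]$, there is an efficiently samplable feedback rule $\mathsf E_h$ whose transcript law is $h\mathsf E_1+(1-h)\mathsf E_0$.*

*Proof.* By (3), an active round changes $\ln\Lambda$ by at most $\epsilon_t=\min(|y_t-\sigma\Theta|,\sigma LM)$. The definition of activity gives
$$\sum_t\epsilon_t\le\sigma R+\sigma RL+\sigma LM\le3\sigma RL.$$
Hence $\sum_t\epsilon_t^2\le3\sigma^2RL^2M=1/(3L^2)$. Under $\mathsf E_0$, the process $\ln\Lambda$ is a supermartingale, and $\epsilon_t$ is known before the feedback. The Azuma–Hoeffding inequality bounds the switching probability by $e^{-\Omega(L^2)}$.

At all times, $\Lambda$ is the likelihood ratio of $\mathsf E_1$ to $\mathsf E_0$. Also $\Lambda\le3/2$, because $\sigma LM=o(1)$. Thus $1-h+h\Lambda$ is positive, and it lies in $[\frac12,2]$ when $h\le0$.

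Define $\mathsf E_h$ by multiplying the round-$t$ feedback density of $\mathsf E_0$ by
$$\frac{1-h+h\Lambda_t}{1-h+h\Lambda_{t-1}}.$$
This factor has conditional mean one and is at most $4$, so rejection sampling applies. Capping the number of attempts at $n$ causes negligible error. The factors telescope to $1-h+h\Lambda$, which gives the stated law. ∎

A *script* is a random list of run specifications and weights $h_s\in[-1,1]$, generated independently of the learner. In the *simulated game*, run $s$ is played using $\mathsf E_{h_s}$.

**Lemma 6.** *Let $(\mathcal F_s)$ be a filtration of the randomness generating the script. Suppose that the specification of run $s$ and the weight $h_{s-1}$ are $\mathcal F_s$-measurable, and that w.o.p.*
$$\bar h_s:=\mathbb E[h_s\mid\mathcal F_s]\ge0\quad\text{for all }s.$$
*Then an adversary satisfying (A1) and (A2) reproduces the joint law of the filtration's variables, the weights and the transcript, up to negligible total variation. It draws the $\mathcal F_0$-measurable variables before play. In run $s$ it uses $\mathsf E_{H_s}$, where $H_s\sim\operatorname{Bernoulli}(\bar h_s)$.*

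*Proof.* In the simulated game, the earlier transcripts and the learner's state are generated from $\mathcal F_s$-measurable inputs and fresh randomness. Given $\mathcal F_s$, they are therefore independent of the rest of the script. Since $\mathsf E_h$ is affine in $h$, the conditional law of run $s$ is $\mathsf E_{\bar h_s}$. The coin $H_s$ produces this law whenever $\bar h_s\ge0$.

After the run, the adversary draws $h_s$ from its posterior. This is its law given $\mathcal F_s$, reweighted by $1-h+h\Lambda$. The adversary then draws the remaining $\mathcal F_{s+1}$-measurable variables from their law given $\mathcal F_s$ and $h_s$.

By induction, the two processes can be coupled to agree until some $\bar h_s$ is negative. If that happens, the adversary uses constant losses from then on. ∎

#### Step 2: The script

Draw a uniform unit vector $u\in\mathbb R^n$. Given $u$, the blocks are independent. We describe block $j$.

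Draw independent $\theta_1,\dots,\theta_k\sim\mathcal N(0,1)$ and $Z\sim\mathcal N(0,k)$. Window $i$ has target $\Theta_i=\theta_1+\dots+\theta_i$, with $\Theta_0=0$. Put
$$W_j=\Theta_k+Z,\qquad m_i=\Theta_k-\Theta_i,\qquad \mu_i=W_j-\Theta_i=m_i+Z.$$
For each run $s$ of window $i$, choose independently:

| Probability | $h_s$ | $c_s$ | Law of $\xi_s$ |
|---|---|---|---|
| $2/3$ | $1$ | $1$ | $\frac12\delta_{m_i}+\frac12\mathcal N(-m_i,M^2)$ |
| $1/3$ | $\kappa-1$ | $i/k$ | $\mathcal N(0,M^2)$ |

Set $\zeta_s=c_sZ+\xi_s$. This yields three *kinds* of run. Each has probability $1/3$, independently of $(\theta,Z)$:
$$\begin{aligned}
\text{exact:}\quad&\zeta_s=\mu_i,&&h_s=1,\\
\text{failed:}\quad&\zeta_s\sim\mathcal N(2Z-\mu_i,\,M^2),&&h_s=1,\\
\text{decoy:}\quad&\zeta_s\sim\mathcal N(iZ/k,\,M^2),&&h_s=\kappa-1.
\end{aligned}\tag{4}$$

Given $(\theta,h)$, the variable $\xi_s$ has mean zero. Its variance $\varsigma_s^2$ is $m_i^2+M^2/2$ in the first row of the table and $M^2$ in the second. Therefore
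$$\zeta=Bz,\qquad z=\big(Z/\sqrt k,\ \xi_1/\varsigma_1,\dots,\xi_b/\varsigma_b\big),\qquad B=\big[\sqrt k\,c\ \big|\ \operatorname{diag}(\varsigma)\big].$$
Given $(\theta,h)$, the coordinates of $z$ are independent.

If all $|\theta_i|\le L$, these coordinates have admissible laws and $\|B\|^2\le kb+M^2\le2M^2$. In that case let $C=(I-BB^\top/Q^2)^{1/2}$. Otherwise let $C=I$.

Let $O$ consist of the first $b$ rows of a Haar orthogonal matrix of order $4b$. Let $z'\in\mathbb R^{4b}$ have independent coordinates, equal to $0$ with probability $1-p$ and to each of $\pm p^{-1/2}$ with probability $p/2$. This law is admissible too. Define
$$v=\zeta/Q+COz'.\tag{5}$$
Call the block *clean* if $z'=0$, and *spoiled* otherwise. It is spoiled with probability at most $4bp$.

Generate $X_s$ by (1), with $v_s$ in place of $z_s$ and a fresh Gaussian $G_s$. The contexts and the comparator are
$$x_s=\tfrac13\Big(\mathbf e_j,\ \frac{X_s}{\sqrt n}\Big),\qquad w^*=3\sigma\Big(W_1,\dots,W_n,\ -\frac{\sqrt n\,Q}{\sqrt{1-\tau^2}}\,u\Big).\tag{6}$$
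W.o.p., all $|\zeta_s|\le LM$. Then $\|\zeta\|\le Q$ and $|v_s|\le1+2\sqrt{b/p}=o(\sqrt n)$. It follows that w.o.p. all runs are regular and $\|w^*\|=O(\sigma Q\sqrt n)\le1$. Replace $w^*$ by $0$ if its norm exceeds $1$.

Let $\mathcal F_0$ reveal $u$, all $W_j$, all $G_s$, the norm $\|z'\|$ of each block, and the whole vector $v$ of each spoiled block. Let $\mathcal F_s$ also reveal the targets and the coordinates of $v$ up to and including run $s$, and the weights before run $s$. Then $w^*$ is $\mathcal F_0$-measurable and $x_s$ is $\mathcal F_s$-measurable. By independence, $\bar h_s$ depends neither on other blocks nor on $u$ and the Gaussians $G$.

#### Step 3: The conditional weights are nonnegative

**Lemma 7.** *W.o.p., the following holds for every run $s$.*

- *In a clean block, $\bar h_s=1$ if the run is exact, and $0\le\bar h_s\le\kappa$ otherwise.*
- *In a spoiled block, $\bar h_s=\frac13+o(1)$.*

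*Proof.* **Clean blocks.** Here $\zeta=Qv$. Almost surely, $\mathcal F_s$ determines the kinds of all earlier runs and whether run $s$ is exact. Exact runs have weight $1$, so consider a run of window $i$ that is not exact.

Given $W_j,\Theta_1,\dots,\Theta_i$, the variable $Z$ is Gaussian with mean and variance
$$\hat Z_0=\frac{k}{2k-i}\,\mu_i,\qquad \nu_0=\frac{k(k-i)}{2k-i}\le\frac k2.$$
Condition also on the earlier kinds. By (4), the earlier values of $\zeta$ supply at most $b$ linear observations of $Z$. Their coefficients are at most $2$, and they have independent $\mathcal N(0,M^2)$ noise. The posterior is thus $\mathcal N(\hat Z,\nu)$, where
$$\hat Z-\hat Z_0\sim\mathcal N(0,\nu_0-\nu),\qquad \nu_0-\nu\le\nu_0^2\,\frac{4b}{M^2}\le\frac{k^2b}{M^2}=L^{-8}.$$
Hence $|\hat Z-\hat Z_0|\le L^{-3}$ w.o.p.

The predictive densities of $\zeta_s$ for a failed run and for a decoy are
$$q_+=\mathcal N\big(2\hat Z-\mu_i,\ M^2+4\nu\big),\qquad q_-=\mathcal N\big(i\hat Z/k,\ M^2+i^2\nu/k^2\big).$$
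The decoy coefficient $i/k$ was chosen so that their means differ by only
$$\frac{2k-i}{k}\hat Z-\mu_i=\frac{2k-i}{k}(\hat Z-\hat Z_0)=O(L^{-3}).$$
W.o.p., $\zeta_s$ is within $O(LM)$ of both means. Then
$$\Big|\ln\frac{q_+(\zeta_s)}{q_-(\zeta_s)}\Big|=O\Big(\frac1{L^2M}+\frac{L^2k}{M^2}\Big)=O(\kappa/L).$$
The two kinds have equal prior probability, so
$$\bar h_s=\frac{q_+(\zeta_s)-(1-\kappa)q_-(\zeta_s)}{q_+(\zeta_s)+q_-(\zeta_s)}=\frac\kappa2+O(\kappa/L)\in[0,\kappa].$$

**Spoiled blocks.** Condition on $\varrho=\|z'\|\ge p^{-1/2}$. The vector $Oz'$ is distributed as $b$ coordinates of a uniform point on the sphere of radius $\varrho$ in $\mathbb R^{4b}$. Its density is
$$\psi(v)\propto(1-\|v\|^2/\varrho^2)_+^{3b/2-1}.$$
Given $(\theta,Z,h,\xi)$, the density of $v$ is therefore $\psi(C^{-1}(v-\zeta/Q))/\det C$.

The event $\mathcal B=\{\|\zeta\|\le Q\}$ holds w.o.p. By concentration on the sphere, $\|Oz'\|\le2\varrho/3$ except with probability $e^{-\Omega(b)}$. Thus $\|v\|\le3\varrho/4$ w.o.p.

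For such $v$, and uniformly on $\mathcal B$, the bound $\|C^{-1}-I\|=O(M^2/Q^2)$ gives
$$\frac{\psi(C^{-1}(v-\zeta/Q))}{\psi(v)\det C}=\exp\Big(O\Big(\frac{bM^2}{Q^2}+\frac b\varrho\Big)\Big)=1+o(1).$$

Let $\mathcal G$ be generated by $\varrho$, $W_j$, the targets so far and the earlier weights. By Bayes' rule, the law of $h_s$ given $(\mathcal G,v,\mathcal B)$ is within $o(1)$ of its law given $(\mathcal G,\mathcal B)$. By Markov's inequality, w.o.p. the event $\mathcal B$ has probability $1-o(1)$ both given $\mathcal G$ and given $(\mathcal G,v)$. Finally, $h_s$ is independent of $\mathcal G$ and has mean $(1+\kappa)/3$. Hence $\bar h_s=\frac13+o(1)$.

A union bound over runs completes the proof. ∎

Lemma 6 now supplies a valid adversary. We call its interaction with the learner the *real game*.

#### Step 4: The comparator has small loss

Define the *cost* of a predictor in a run as $8/(\sigma R)$ times the sum of the profile values at its predictions. By (2), expected regret equals $\sigma R/48$ times the expected difference of total costs.

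**Lemma 8.** *In the real game, the expected cost of $w^*$ is $o(1)$, uniformly over runs.*

*Proof.* By (5) and (6), w.o.p. the scaled error $e_s=\langle w^*,x_s\rangle/\sigma-\Theta_i$ equals $(\mu_i-\zeta_s)-e'_s$, where
$$e'_s=Q(COz')_s+\frac{Q\tau}{\sqrt{1-\tau^2}}\langle u,G_s\rangle.$$
The variable $(COz')_s$ has second moment at most $1$ and vanishes in clean blocks. Cauchy–Schwarz gives
$$\mathbb E|e'_s|\le Q\sqrt{4bp}+2Q\tau=\frac2L+o(1).$$

Unless $\mathsf E_0$ switches, the cost is at most $H_s|e_s|+(|e_s|-LM)_+$. Costs are polynomially bounded, so events of negligible probability can be discarded. Up to a negligible term, Lemma 7 bounds the expected cost by
$$2\,\mathbb E|e'_s|+(\kappa+4bp)\,\mathbb E|\mu_i-\zeta_s|+\mathbb E\big(|\mu_i-\zeta_s|-LM\big)_+.$$
Here we used that $\mu_i=\zeta_s$ on exact runs, and that spoiling is independent of $\mu_i-\zeta_s$.

By (4), $\mu_i-\zeta_s$ is a mixture of centered Gaussians of variance at most $2M^2$. So the middle term is $O(1/L)$ and the last term is negligible. ∎

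#### Step 5: An efficient learner has large loss

For run $s$, let $\Lambda_s$ be its final likelihood ratio, and define
$$\phi_s=\min\Big\{1,\ \frac1{\sigma R}\sum_{t\text{ active}}|y_t-\sigma\Theta_i|\Big\},\qquad \Psi=\frac1{nb}\sum_s\frac{h_s\Lambda_s\phi_s}{1-h_s+h_s\Lambda_s}.$$
Then $|\Psi|\le3$. Let $\Phi_s$ be the expectation of $\phi_s$ if run $s$ were played under $\mathsf E_1$, given its specification and the learner's state before it. A change of measure shows that, in any simulated game,
$$\mathbb E\Psi=\frac1{nb}\sum_s\mathbb E[h_s\Phi_s].\tag{7}$$

The *null script* has the same targets and weights as the script of Step 2. Its vectors $X_s$ are independent standard Gaussians, independent of $(\theta,h)$.

**Lemma 9.** *With the null script, every learner has $\mathbb E\Psi\ge\frac1{32}-o(1)$.*

*Proof.* Now $h_s$ is independent of $\Phi_s$ and has mean $\bar h=(1+\kappa)/3$. It suffices to show that $\mathbb E\Phi_s\ge\frac3{32}-o(1)$.

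Let run $s$ lie in window $i$ and be played under $\mathsf E_1$. Each earlier run can be generated by choosing between $\mathsf E_1$ and $\mathsf E_0$ with an independent coin of bias $\bar h$. By Lemma 5, we may remove the switching rule at negligible cost.

Condition on these coins, on the contexts, on the history before window $i$, and on $|\theta_i|$. With probability at least $\frac14$, we have $1\le|\theta_i|\le2$ and the runs of the window are regular for both signs of $\theta_i$. The sign remains uniform.

Activity depends only on the predictions and on $\Theta_{i-1}$, so it is the same under both signs. The profiles under the two signs differ by at most $\sigma/2$. By (3), the transcript laws have divergence at most $\frac98\sigma^2b_0R=\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$.

Write $\Theta^\pm$ for the two possible targets and $\phi^\pm$ for the corresponding values of $\phi_s$. Every $y$ satisfies
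$$|y-\sigma\Theta^+|+|y-\sigma\Theta^-|\ge2\max\{\sigma,\ |y-\sigma\Theta_{i-1}|\}.$$
Either all $R$ rounds are active, or the active rounds satisfy $\sum|y_t-\sigma\Theta_{i-1}|\ge\sigma R$. In both cases $\phi^++\phi^-\ge1$. Hence $\frac12(\mathbb E_+\phi^++\mathbb E_-\phi^-)\ge\frac38$. Multiplying by $\frac14$ proves the claim. ∎

**The test.** The label sampler draws $(\theta,h)$ for all blocks, conditioned on all $|\theta_i|\le L$. This conditioning has a negligible effect. For each block, it lists the laws of the $b+1$ coordinates of $z$ and the $4b$ coordinates of $z'$. That is $n(5b+1)\le n^{1+\delta}$ admissible laws in total.

For each block, the test stacks its samples as the rows of a matrix $V$, draws $O$, and computes
$$X=\big[\,B/Q\ \big|\ CO\,\big]\,V.$$
A Cholesky factor may replace $C$ without changing the law of $CO$.

The matrix multiplying $V$ depends only on the label and on $O$. Its rows are orthonormal, so it maps independent standard Gaussian rows to independent standard Gaussian rows. Up to negligible error, null samples therefore give the null script. By (1) and (5), planted samples give the script of Step 2.

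The test knows the contexts, the targets and the weights. It runs the simulated game using Lemma 5, and accepts with probability $(3+\Psi)/6$. This takes polynomial time.

By NGCA($\delta$) and Lemma 9, $\mathbb E\Psi\ge\frac1{32}-o(1)$ also holds for the script of Step 2. By Lemma 6 and the conditional independence in its proof, up to negligible terms,
$$\mathbb E[h_s\Phi_s]=\mathbb E[\bar h_s\Phi_s]=\mathbb E_{\rm real}[H_s\phi_s].$$
The learner's cost in run $s$ of the real game is at least $H_s\phi_s$. By (7) and Lemma 8, its expected regret against $w^*$ is at least
$$\frac{nb\sigma R}{48}\Big(\frac1{32}-o(1)\Big)=\Omega\big(\sqrt{knT}\big),$$
because $nb\sigma R=\frac13\sqrt{kn\cdot nbR}$ and $nbR\ge T/2$.

The comparator is drawn before play, so the bound holds conditionally on some fixed value $w^*\in\mathcal W$. Substituting the value of $k$ proves the theorem. The last claim follows from $1/98>0.01$. ∎

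### A.2 Proof of Theorem 4

**Lemma 10.** *Let $f:\mathbb R\to\mathbb R$ be convex and $s$-Lipschitz with $s\le1$, and let $L\ge1$. For standard normal $g$, put $G=\mathbb E[gf(g)]$ and $J=\mathbb E[(g^2-1)f(g)]$. Then $0\le J\le s$, and for all $\Delta$,*
$$f(\Delta)\ge\mathbb Ef(g)+G\Delta-2J+\Big(\frac J{2L}-e^{-L^2/2}\Big)|\Delta|.$$

*Proof.* Up to an affine function, $f$ is a nonnegative mixture of hinges $(\pm y-a)_+$ with $a\ge0$, of total mass at most $2s$. Affine functions satisfy $f(\Delta)=\mathbb Ef+G\Delta$ and $J=0$.

Let $\varphi$ be the normal density and $q=\Pr(g>a)$. For the hinge $(y-a)_+$ we have $\mathbb Ef=\varphi(a)-aq$, $G=q$ and $J=\varphi(a)$. Therefore
$$f(\Delta)-\mathbb Ef-G\Delta+J=(\Delta-a)_+-q(\Delta-a)\ge q|\Delta-a|\ge q|\Delta|-J.$$
Also $q\ge\varphi(a)/(1+a)\ge\varphi(a)/(2L)-\varphi(L)$. The reflected hinge is symmetric, and integrating over the mixture finishes the proof. ∎

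Fix an epoch and number its rounds from $1$. Write $\hat S_t,\hat P_t,A_t$ for the values after $t$ rounds. Let $\mathbb E_t$ condition on the past, $x_t$ and $\ell_t$. Put $G_t=\mathbb E_t[Y_tg_t]$ and $J_t=\mathbb E_t[Y_t(g_t^2-1)]\ge0$, and define
$$S_t=\eta\sum_{i\le t}G_i\Delta_i,\qquad P_t=\rho(1+\|w\|^2)+\eta\lambda\sum_{i\le t}J_i\Delta_i^2.$$

**Concentration.** We claim that with probability at least $1-1/T$, in all epochs and rounds, $|g_t|\le L$ and
$$|\hat S_t-S_t|\le0.01P_t,\qquad|\hat P_t-P_t|\le0.01P_t\qquad\text{on }\mathbb R^d.\tag{8}$$

Stop the process at the first violation. Before it, $\hat P_{t-1}(w)$ is the square of a Euclidean norm of $(1,w)$. The restart test and $P_{t-1}\ge\rho$ then give
$$\Delta_t(w)^2\le\|w-\mu_t\|_{A_{t-1}}^2\le2\hat P_{t-1}(w)+40\rho\le43P_{t-1}(w).\tag{9}$$
Moreover $s_t\le1/L$, so $|Y_t|\le2$ when $|g_t|\le L$. Discarding the event $|g_t|>L$ changes the conditional means $G_t,J_t$ by at most $e^{-L^2/3}$, which is harmless below.

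Write $P_t(w)=(1,w)^\top\mathbf P_t(1,w)$. Measure an affine function with coefficient vector $v$ by $\|\mathbf P_t^{-1/2}v\|$. Measure a quadratic with matrix $E$ by $\|\mathbf P_t^{-1/2}E\mathbf P_t^{-1/2}\|_F$. These Euclidean norms are determined before $g_t$ is drawn, and they are nonincreasing in $t$. By (9), the increments of $\hat S-S$ and $\hat P-P$ have norms $O(\eta L)$ and $O(\eta\lambda L^2)$.

For a centered random vector with $\|D\|\le c$ and any $\beta>0$,
$$\mathbb E\cosh(\beta\|x+D\|)\le e^{\beta^2c^2}\cosh(\beta\|x\|)$$
(Pinelis, 1994). Since the norms do not increase, this inequality can be iterated. Each sum then stays below $cL\sqrt T$, except with probability $2e^{-L^2/4}$.

The two errors thus have norms $O(\sqrt\rho/L)$ and $O(L^{-2})$. Since $P_t\ge\rho$, this gives (8) for large $C_0$. A union bound over epochs proves the claim. We work on this event from now on.

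**The iterates.** Let $\hat V_t=\hat S_t+\hat P_t$. Since $\Delta_t(\mu_t)=0$, the minimum of $\hat V_t$ over $\mathcal W$ never increases from its initial value $\rho$.

Strong convexity gives $\hat V_{t-1}(w)\ge\hat V_{t-1}(\mu_t)+\Delta_t(w)^2$ on $\mathcal W$. Since $|\eta\lambda Y_t(g_t^2-1)|\le\frac12$, the minimum falls by at most $2\eta^2L^2\le\rho/T$ per round. Hence
$$0\le\hat V_t(\mu_{t+1})\le\rho,\qquad\|\mu_{t+1}-\mu_t\|_{A_t}^2\le\rho,\qquad\hat P_t(\mu_{t+1})\le42\rho.\tag{10}$$

**Total curvature.** Let $\bar A_t=\frac12\nabla^2P_t$. Since $J_t\le s_t$, its increment has norm at most $\|A_{t-1}\|^{1/2}$. With (8), this gives $\|\bar A_t\|^{1/2}\le\sqrt\rho+2T$. In particular, $|\Delta_t|\le3(\sqrt\rho+2T)$ on $\mathcal W$.

Also by (8), round $t$ increases $\ln\det\bar A_t$ by at least $\eta\lambda J_t/2$. The total increase is at most $dL$. Therefore
$$2\eta\sum_{i\le t}J_i\le4dL/\lambda=4\rho/L.$$

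**Regret of an epoch.** Suppose the epoch has $t$ rounds. Let $\psi$ be the convex function that equals $\Delta^2$ for $|\Delta|\le R_0=1/(8\lambda L)$ and continues along its tangents outside this interval. Then $2\lambda\psi(\Delta)\le|\Delta|/(2L)$. Define the convex function
$$F(w)=S_t(w)+2\rho(1+\|w\|^2)+2\eta\lambda\sum_{i\le t}J_i\,\psi(\Delta_i(w)).$$
Apply Lemma 10 to $f(g)=\bar\ell_i(\langle\mu_i,x_i\rangle+s_ig)$ and sum over rounds. For every $w\in\mathcal W$,
$$\eta\sum_{i\le t}\big(\mathbb E_iY_i-\ell_i(\langle w,x_i\rangle)\big)\le5\rho-F(w).\tag{11}$$

Let $\mu=\mu_{t+1}$ and $\mathcal K=\{w\in\mathcal W:P_t(w)\le50\rho\}$. By (9) and $R_0^2=\rho L^2/64$, we have $F=S_t+2P_t$ on $\mathcal K$. By (8) and (10), we have $P_t(\mu)\le43\rho$ and $F(\mu)\le45\rho$. For $w\in\mathcal K$ they also give
$$F(w)\ge\|w-\mu\|_{A_t}^2+0.98P_t(w)\ge0.45\,\hat P_t(\mu).\tag{12}$$

The first inequality in (12) shows that $F\ge49\rho>F(\mu)$ at every point of $\mathcal W$ where $P_t=50\rho$. By convexity, the minimum of $F$ over $\mathcal W$ is attained in $\mathcal K$. Hence $\min_{\mathcal W}F\ge0.45\,\hat P_t(\mu)$.

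If the epoch ends in a restart, then $\min_{\mathcal W}F\ge9\rho$, and the right side of (11) is negative. For the last epoch it is at most $5\rho$. Since $\ell_i(y_i)\le Y_i$, we conclude that
$$\mathcal R_T\le5\rho/\eta+O(1)=O(dL^7\sqrt T).\qquad∎$$

### A.3 Proofs of Propositions 1 and 2

**Proposition 1.** This is the kernel argument of Bubeck et al. (2017) and Saha et al. (2021). Run exponential weights on a $1/T$-net of $\mathcal W$ of size at most $(3T)^d$. Condition on the past and on the current $x$ and $\ell$.

Let $\pi_w$ be the weights, $y_w=\langle w,x\rangle$ and $\bar y=\sum_w\pi_wy_w$. Let $K_w$ be uniform on the segment from $\bar y$ to $y_w$. If that segment is shorter than $1/T$, let $K_w=\delta_{\bar y}$ instead.

Predict $y\sim K=\sum_w\pi_wK_w$ and use the estimates $\hat c_w=\ell(y)\frac{dK_w}{dK}(y)\ge0$. Their means are $c_w=\int\ell\,dK_w$. Apart from an atom at $\bar y$, each $K_w$ has density at most $1/\max(|y-\bar y|,1/T)$. Thus
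$$\mathbb E\sum_w\pi_w\hat c_w^2\le3+2\ln(2T).$$

Let $\bar c=\sum_w\pi_wc_w=\mathbb E\ell(y)$. The mean of $K$ is within $1/T$ of $\bar y$, so $\ell(\bar y)\le\bar c+1/T$. Convexity also gives $c_w\le\frac12(\ell(\bar y)+\ell(y_w))+1/T$. Together,
$$\bar c-\ell(y_w)\le2(\bar c-c_w)+3/T.$$
The standard bound for exponential weights with nonnegative losses now gives $\mathcal R_T=O(d\log T/\eta+\eta T\log T)$. Take $\eta=\sqrt{d/T}$. ∎

**Proposition 2.** We follow the calculation of Mao and Wein (2021). Let $\mathrm h_j$ be the orthonormal Hermite polynomials, and put $a_{s,j}=\mathbb E_{\rm planted}\mathrm h_j(\langle u,V_s\rangle)$. Then $a_{s,0}=1$ and $a_{s,1}=a_{s,2}=0$.

Under the null, $\mathbb E[\mathrm h_j(\langle u,V\rangle)\mathrm h_l(\langle u',V\rangle)]=\mathbf 1_{j=l}\langle u,u'\rangle^j$. So the largest value of $|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f|^2/\operatorname{Var}_{\rm null}f$ is
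$$\sum_{\alpha\in\mathbb N^N,\ 0<|\alpha|\le D}\mathbb E\langle u,u'\rangle^{|\alpha|}\prod_sa_{s,\alpha_s}^2,\tag{13}$$
where $u'$ is an independent copy of $u$.

For a component $\mathcal N(m,\nu)$ with $\nu\in[0,2]$, the mean of $\mathrm h_j$ is $\sqrt{j!}$ times the coefficient of $t^j$ in $e^{mt+(\nu-1)t^2/2}$. Cauchy's estimate at radius $\sqrt j/(1+|m|)$ bounds its absolute value by $5^j(1+|m|)^j$.

Across the components of an admissible law, $\mathbb Em^2\le1$ and $|m|\le n^\delta$. The noise in (1) only multiplies the mean of $\mathrm h_j$ by $(1-\tau^2)^{j/2}$. Hence $|a_{s,j}|\le10^jn^{\delta(j-2)}$ for $j\ge3$.

Finally, $0\le\mathbb E\langle u,u'\rangle^j\le(D/n)^{j/2}$ for $j\le D$. Therefore (13) is at most
$$\Big(1+\sum_{j\ge3}(D/n)^{j/2}\,100^j\,n^{2\delta(j-2)}\Big)^N-1\le\exp\big(O(D^{3/2}n^{3\delta-1/2})\big)-1=o(1).\qquad∎$$
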